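\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}

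\title{Optimal shadow estimation at a dimension-free precision threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, and Liu showed that $O(\log(m)/\eps^2)$ copies of a $d$-dimensional state suffice to estimate $m$ observables to error $\eps$, provided $\eps\le d^{-12}$. This threshold has since been raised to $1/d$, which is still exponentially small in the number of qubits. We remove $d$ from the hypothesis. If the observables lie in a known linear space of dimension $D$, then the same optimal rate holds for $\eps\le 1/(\sqrt D\,\mathrm{polylog}\,D)$, with a measurement that depends only on that space. In particular, shadow tomography of any $m$ observables, in any dimension, takes $O(\log(m)/\eps^2)$ copies once $\eps\le 1/(\sqrt m\,\mathrm{polylog}\,m)$. At general precision and for $\log_2 m\le D/2$, we show that the worst-case cost of classical shadows for a $D$-dimensional space is $\log(m)/\eps^2+\sqrt{D\log m}/\eps$. This is tight up to constants, except in a polylogarithmic window around the crossover of the two terms. The estimator is a weak collective measurement whose average disturbance is cancelled in advance.
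\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Let $\rho\in\C^{d\times d}$ be an unknown state, and let $O_1,\dots,O_m$ be Hermitian matrices of operator norm at most one. How many copies of $\rho$ does it take to estimate every $\tr(O_i\rho)$ to within $\eps$? In \emph{shadow tomography}~\cite{Aar} the measurement may depend on the observables. In \emph{classical shadows}~\cite{HKP} it must be made before they are revealed. For commuting observables known in advance, $O(\log(m)/\eps^2)$ copies suffice, and this is optimal. It is open whether shadow tomography can always be done at this rate.

Chen, Li, and Liu~\cite{CLL} attained the rate, for both problems, when $\eps=O(d^{-12})$. Pelecanos, Spilecki, and Wright~\cite{PSW} (see also~\cite{PSTW}) then gave classical shadows using
\[
n=O\Bigl(\Bigl(\frac1{\eps^2}+\frac{d^{2/3}}{\eps^{4/3}}\Bigr)\log m\Bigr)
\]
copies, which extends the optimal rate to $\eps=O(1/d)$. A lower bound of Svetlichnyy~\cite{Sve} shows that this threshold cannot be improved for a single observable about which the measurement knows nothing. High-precision estimation with few-copy measurements is studied in~\cite{CGZ}.

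For shadow tomography at general precision, a line of work based on gentle measurements~\cite{AR,BO,Sin,COPW} has reached $O(\min\{\sqrt m/\eps^2,\ \log(m)\sqrt{\log d}/\eps^3\})$ copies. The best dimension-free bound is
\[
n=O\Bigl(\frac{\log^2 m}{\eps^2}\Bigr),
\]
due independently to Jeronimo, Huang, and Liu~\cite{JHL} and to Grewal, Pelecanos, Spilecki, Tang, and Wright~\cite{GPSTW}. Li~\cite{Li} gives a polynomial-time algorithm with more logarithmic factors. The authors of~\cite{GPSTW} trace the extra $\log m$ to the heavy tails of the pretty good measurement. In their summary of known bounds, the only regime with the optimal rate is $\eps=O(1/d)$.

We show that the optimal rate is governed by a different dimension: that of a \emph{linear space containing the observables}. Call it $D$. For a known list we can take $D\le\min\{m,d^2\}$, and in most applications $D$ is exponentially smaller than $d^2$. This has three consequences.
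\begin{itemize}[leftmargin=*]
\item \textbf{The classical rate at inverse polynomial precision.} For any $\mathrm{poly}(q)$ observables on $q$ qubits, the optimal rate sets in at $\eps=1/\mathrm{poly}(q)$. The previous general guarantee required $\eps=O(2^{-q})$.
\item \textbf{Only the span needs to be known.} The measurement depends on the linear space alone. It outputs $D$ real numbers, which predict every bounded observable in the space with Gaussian tails.
\item \textbf{A nearly sharp threshold.} For measurements that know only the space, the threshold $\eps\approx D^{-1/2}$ is optimal up to logarithmic factors.
\end{itemize}
We also give a reduction which shows that a sample complexity of $O(\log(m)/\eps^2)+o(D)$ for known observables would settle shadow tomography in every regime.

\section{Our contributions}

Throughout, $\eps,\delta\in(0,1)$, logarithms are natural unless marked, and
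\[
s=\frac{\log(2m/\delta)}{\eps^2}
\]
denotes the classical sample complexity. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\cV$ be a real vector space of $d\times d$ Hermitian matrices, of dimension $D\ge1$, and let $R=D\log^5(2D)\log(2D/\delta)$. There is a measurement, depending only on $\cV,m,\eps,\delta$, that uses
\[
n=O\bigl(s+\sqrt{Ds}+R^{1/3}s^{2/3}\bigr)
\]
copies of an arbitrary state $\rho$ and outputs a linear functional $F:\cV\to\R$ with the following property. For any fixed $O_1,\dots,O_m\in\cV$ of operator norm at most one, with probability at least $1-\delta$ we have $|F(O_i)-\tr(O_i\rho)|\le\eps$ for all $i$.

In particular $n=O(s+R)$, and $n=O(s)$ whenever $\eps\le D^{-1/2}\log^{-3}(2D)$. All constants are absolute.
\end{theorem}

Taking $\cV$ to be all Hermitian matrices recovers the main theorem of~\cite{CLL}. Taking $\cV$ to be the span of a given list, so that $D\le m$, gives the following.

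\begin{corollary}\label{cor:main}
Suppose $m$ observables span a space of dimension $D$, and $\eps\le D^{-1/2}\log^{-5/2}(2D)$. Then shadow tomography can be solved with probability $1-\delta$ using $O(\log(2m/\delta)/\eps^2)$ copies. This holds for every list, in every dimension, when $\eps\le m^{-1/2}\log^{-5/2}(2m)$.
\end{corollary}

Corollary~\ref{cor:main} covers a larger range of $\eps$ than~\cite{PSW} whenever $D\ll d^2/\log^5d$, and in its range it removes a factor $\log m$ from~\cite{JHL,GPSTW}. When $D$ is closer than that to $d^2$, the threshold of~\cite{PSW} remains better, by at most a factor $O(\log^{5/2}d)$.

\vspace{0.5em}\noindent\textbf{A matching lower bound.} The first two terms of Theorem~\ref{thm:main} are both necessary.

\begin{theorem}\label{thm:lower}
For every $D\ge2$ there is a space $\cV$ of dimension $D$ such that, for $2\le m\le2^{D/2}$, $\eps\le1/50$ and $\delta=1/3$, any measurement with the guarantee of Theorem~\ref{thm:main} uses $\Omega(s+\sqrt{Ds})$ copies. This holds even if $F$ may be nonlinear and $\rho\preceq 2I/d$ is promised. The bound $\Omega(s)$ holds even if the observables are known in advance.
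\end{theorem}

In this range, Theorem~\ref{thm:main} is therefore tight up to constants when $s\ge D\log^6D$ or $s\le D/\log^{12}D$, and up to $O(\log^2D)$ in between. For states with $\rho\preceq2I/d$ the third term is not needed (Theorem~\ref{thm:balanced}), so the rate is $\Theta(s+\sqrt{Ds})$ throughout. For constant $m$ this is $1/\eps^2+\sqrt D/\eps$, which is the rate conjectured in~\cite{CLL} for $D=d^2$. That conjecture was refuted in~\cite{PSW}, but its formula describes the hardest space of a given dimension.

\vspace{0.5em}\noindent\textbf{A reduction from the general problem.} The term $\sqrt{Ds}$ in Theorem~\ref{thm:lower} does not apply to known observables. Even there, however, the additive term $R=\widetilde O(D)$ is close to a barrier.

\begin{theorem}[informal, see Theorem~\ref{thm:direct-sum}]
If shadow tomography can be solved with $O(\log(m)/\eps^2)+o(D)$ copies, then it can be solved with $O(\log(m)/\eps^2)$ copies for all $m,d,\eps$.
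\end{theorem}

\section{Technical overview}

As in~\cite{CLL}, we first treat a class of balanced states and then reduce to that class. The space $\cV$ need not have any symmetry, so the representation-theoretic estimators of~\cite{CLL,PSW} are not available, and both steps use other tools.

\vspace{0.5em}\noindent\textbf{Gaussian pointers.} We start from joint measurement with Gaussian pointers~\cite{AK}. Choose a basis of $\cV$ with $\sum_aB_a^2\preceq DI$, and couple one pointer to the sum of each $B_a$ over all copies. Conditioned on the pointer momenta, every copy undergoes the same random unitary evolution, and the pointer positions record time averages along it. Weak measurements of this kind were used for shadow tomography in~\cite{Sin,Li}. For fixed $d$ and $n\to\infty$, their Gaussian behavior is the subject of local asymptotic normality~\cite{KG}. We need bounds that are uniform in $d$, and for that we must control both the mean and the fluctuations of the disturbance.

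\vspace{0.5em}\noindent\textbf{Cancelling the mean.} We add independent noise to each copy, so that the total noise on a copy is isotropic whatever the pointer covariance $\Sigma$ is. The mean disturbance is then a known channel that does not depend on $\Sigma$. Instead of the $B_a$ we measure matrices $C_a$ which this channel maps to the $B_a$. Since the channel itself depends on the $C_a$, they are defined by a fixed point.

\vspace{0.5em}\noindent\textbf{Controlling the fluctuations.} We reveal the momenta \emph{backward} in time. Each increment of the resulting martingale pairs a randomly evolved observable, whose norm has not grown, with the \emph{mean} state at that time. Gaussian tails follow once $\Sigma^{-1}$ dominates a suitable multiple of one matrix of second moments, $\mathrm{Re}\tr(\tilde\rho C_aC_b)$, where $\tilde\rho$ is a noisy version of $\rho$. We call $\rho$ balanced if a good upper bound on this matrix is known.

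\vspace{0.5em}\noindent\textbf{Learning the second moments.} It remains to find such an upper bound from $\widetilde O(D)$ copies. We use the recovery measurement and minimax argument of~\cite{JHL} (see also~\cite{GPSTW} and \cite[Appendix~A]{COPW}). Its bias is small on any test that carries little information about the unknown state. The tests we need are squares $Y^2$, where $\norm Y$ can be of order $\sqrt D$. We write $Y^2$ as an integral of the functions $\sin^k(\nu Y)$, and simulate each from a noisy description of $Y$. Both the information in the description and the second moment of the simulation are $\nu^2$ times factors independent of $\nu$, so all scales contribute equally. This step is the source of the logarithms in $R$.

\section{Outlook}

We have not resolved whether $O(\log(m)/\eps^2)$ copies suffice for shadow tomography in all regimes. A natural next case is $\eps\le m^{-c}$ for some $c<1/2$. By Theorem~\ref{thm:lower}, an algorithm for this case must use more about the observables than their span. It would also be interesting to remove the logarithms from $R$. Finally, our results concern sample complexity only. The construction uses a fixed point theorem and the minimax theorem, and we make no claim about running time.

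\newpage
\appendix

\section{Frames and Their Noise Channels}

We write $\norm\cdot$ for the operator norm and $|\cdot|$ for the Euclidean norm. For a tuple of matrices $(B_a)$ and a real vector $w$, let $B(w)=\sum_aw_aB_a$. We abbreviate ``unital completely positive'' to UCP. Such maps do not increase the operator norm.

\begin{definition}
For $D\ge1$, a \emph{$D$-frame} is a tuple of Hermitian matrices $B_1,\dots,B_K$ with $\sum_aB_a^2\preceq DI$. A vector $w\in\R^K$ is \emph{admissible} if $|w|\le1$ and $\norm{B(w)}\le1$.
\end{definition}

The next claim is the optimal design argument of Kiefer and Wolfowitz~\cite{KW}.

\begin{claim}\label{claim:design}
Every $D$-dimensional space $\cV$ of Hermitian matrices has a basis that is a $D$-frame and satisfies $|w|\le\norm{B(w)}$ for all $w$.
\end{claim}
\begin{proof}
Each state $\omega$ defines a bilinear form $\mathrm{Re}\tr(\omega XY)$ on $\cV$, which is positive definite for $\omega=I/d$. Choose $\omega$ to maximize its determinant, and let $B_1,\dots,B_D$ be orthonormal for this $\omega$. Along the segment from $\omega$ to any state $\tau$, the derivative of the log-determinant at $\omega$ is $\tr(\tau\sum_aB_a^2)-D$. This is at most zero, so $\sum_aB_a^2\preceq DI$. Also $|w|^2=\tr(\omega B(w)^2)\le\norm{B(w)}^2$.
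\end{proof}

We now construct the matrices that will actually be measured. Vectors $w\in\R^K$ are extended to $\R^{K+1}$ by $w_0=0$.

\begin{lemma}\label{lem:fixed}
For every $D$-frame there are Hermitian $C_0,\dots,C_K$ with $\sum_aC_a^2=2DI$ such that, with
\[
\cE(Z)=\frac1{2D}\sum_{a=0}^KC_aZC_a,\qquad \cP_u=\exp\Bigl(\frac u4(\cE-\id)\Bigr),
\]
every $w\in\R^K$ satisfies $\int_0^1\cP_u(C(w))\,du=B(w)$ and $\norm{C(w)}\le\frac43\norm{B(w)}$.
\end{lemma}
\begin{proof}
Let $\cE$ be any UCP map, define $\cP_u$ as above, and put $\cT=\int_0^1\cP_u\,du$. Expanding in powers of $\cE$ gives $\cT=\mu\,\id+(1-\mu)\mathcal F$, where $\mathcal F$ is UCP and $\mu=\int_0^1e^{-u/4}du\ge7/8$. Hence
\[
\cT^{-1}=\frac1\mu\sum_{j\ge0}\Bigl(-\frac{1-\mu}\mu\Bigr)^j\mathcal F^j,
\]
and the absolute values of the coefficients sum to $1/(2\mu-1)\le4/3$. So $\cT^{-1}$ increases operator norms by a factor of at most $4/3$. The same holds for the norm $\norm{\sum_aZ_a^2}^{1/2}$ on Hermitian tuples, by Kadison's inequality $\mathcal F(Z)^2\preceq\mathcal F(Z^2)$.

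Set $C_a=\cT^{-1}(B_a)$ for $a\ge1$. Then $\sum_{a\ge1}C_a^2\preceq\frac{16}9DI$, so we may set $C_0=(2DI-\sum_{a\ge1}C_a^2)^{1/2}$. The UCP map $Z\mapsto\frac1{2D}\sum_aC_aZC_a$ depends continuously on $\cE$. The UCP maps form a compact convex set, so Brouwer's theorem gives an $\cE$ equal to this map.
\end{proof}

Fix a frame and these $C_a$ until the end of Appendix~\ref{sec:reduction}. The maps $\cE$ and $\cP_u$ are self-adjoint for the trace inner product, so they are also quantum channels. By Cauchy--Schwarz, $\norm{C(y)}\le\sqrt{2D}\,|y|$ for $y\in\R^{K+1}$.

\begin{definition}
For a state $\tau$, let $\Gamma(\tau)$ be the real symmetric $(K+1)\times(K+1)$ matrix with $y^\top\Gamma(\tau)y=\tr(\tau C(y)^2)$. We call $\tau$ \emph{stable} if $\cE(\tau)\preceq2\tau$. The \emph{smoothing} of a state $\rho$ is $\tilde\rho=\sum_{j\ge0}2^{-j-1}\cE^j(\rho)$.
\end{definition}

\begin{claim}\label{claim:smooth}
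A copy of $\tilde\rho$ can be prepared from a copy of $\rho$. The state $\tilde\rho$ is stable, and $\cP_u(\rho)\preceq2\tilde\rho$ for $u\in[0,1]$.
\end{claim}
\begin{proof}
The map $\rho\mapsto\tilde\rho$ is a channel. Both $\cE(\tilde\rho)$ and $\cP_u(\rho)$ have the form $\sum_jc_j\cE^j(\rho)$ with $0\le c_j\le2^{-j}$.
\end{proof}

\section{Basic Facts}

Let $\mathrm{Fid}(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$, and let $\phi(t)=\frac\pi2(1+\cosh\pi t)^{-1}$, which is an even probability density on $\R$. Negative and complex powers of a state are taken on its support.

\begin{fact}[Universal recovery~\cite{JRSWW}]\label{fact:recovery}
For a finite-dimensional state $\xi_{JAB}$, define a map from $A$ to $JA$ by
\[
\mathcal R(X)=\int\phi(t)\,\xi_{JA}^{\frac{1+\ii t}2}\Bigl(I_J\otimes\xi_A^{-\frac{1+\ii t}2}X\xi_A^{-\frac{1-\ii t}2}\Bigr)\xi_{JA}^{\frac{1-\ii t}2}\,dt.
\]
Then $\mathrm{Fid}(\xi_{JAB},(\mathcal R\otimes\id)(\xi_{AB}))\ge e^{-I(J:B|A)/2}$.
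\end{fact}

\begin{fact}[Matrix Hoeffding {\cite[Theorem~1.3]{Tro}}]\label{fact:hoeffding}
If $X_1,\dots,X_T$ are independent centered Hermitian $p\times p$ matrices with $\norm{X_t}\le1$, then $\Pr[\lambda_{\max}(\frac1T\sum_tX_t)\ge\frac14]\le p\,e^{-T/128}$.
\end{fact}

We use the minimax theorem in the following form, as in~\cite{HW,JHL,GPSTW}. It applies because POVMs with a fixed finite outcome set form a compact convex set.

\begin{fact}\label{fact:minimax}
Consider finitely many loss functions, each affine in a POVM with a fixed finite outcome set. If every convex combination of them can be made at most $c$, then one POVM makes all of them at most $c$.
\end{fact}

\section{Balanced Case}

Our measurement is Algorithm~\ref{alg:pointer}. Its number of steps $N$ does not affect the number of copies, so we may take it as large as we like.

\begin{algorithm}[h]
\caption{Pointer measurement with compensating noise}\label{alg:pointer}
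\begin{algorithmic}
\State \textbf{Input:} $n$ copies of $\rho$, a real $(K+1)\times(K+1)$ matrix $0\prec\Sigma\preceq I/(8D)$, an integer $N$
\For{$j=1,\dots,N$}
\State Prepare a pointer in $L^2(\R^{K+1})$ with wavefunction $\chi(p_j)\propto\exp(-Np_j^\top\Sigma^{-1}p_j/4)$
\For{$i=1,\dots,n$}
\State Draw a fresh classical vector $p'_{ij}\sim\mathcal N\bigl(0,\frac1N(\frac{I}{8D}-\Sigma)\bigr)$
\State Apply $\exp(-\ii C(p_j+p'_{ij}))$ to copy $i$, coherently controlled on $p_j$
\EndFor
\State Measure the commuting operators $\ii\nabla_{p_j}$, with outcome $q_j\in\R^{K+1}$
\EndFor
\State \textbf{Output:} $\wh b=\frac1{nN}\sum_jq_j$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mgf}
Suppose $\Gamma(\cP_u(\rho))\preceq\beta\Sigma^{-1}$ for all $u\in[0,1]$, and let $N$ be sufficiently large in terms of $n,K,D$. Then for every admissible $w$ and every real $\zeta$ with $|\zeta|\le3n/4$,
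\[
\E\exp\Bigl(\zeta\bigl(\langle w,\wh b\rangle-\tr(\rho B(w))\bigr)\Bigr)\le2e^{\zeta^2v},\qquad v=\frac{w^\top\Sigma^{-1}w}{8n^2}+\frac2n+4\beta.
\]
\end{lemma}

The three terms of $v$ come from pointer noise, sampling noise, and disturbance. The proof treats them in this order.

\begin{proof}
Put $O=C(w)$, so that $\norm O\le4/3$. Let $b=\tr(\rho B(w))$, $\lambda=\zeta/n$ and $h=\lambda w/(2N)$.

\emph{Step 1: pointer noise.} Purify each copy, condition on the vectors $p'_{ij}$, and postpone the pointer measurements to the end. The final state is a vector-valued function $\Psi(p_1,\dots,p_N)$. It is entire, and has Gaussian decay when the imaginary parts of its arguments are bounded. By shifting the contour in the Fourier transform, the operator $e^{\langle h,q_j\rangle}$ acts on it as $p_j\mapsto p_j+\ii h$. Therefore
\[
\E\bigl[e^{\zeta\langle w,\wh b\rangle}\bigm|p'\bigr]=\int|\Psi(p_1+\ii h,\dots,p_N+\ii h)|^2\,dp.
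\]
We have $|\chi(p_j+\ii h)|^2=|\chi(p_j)|^2e^{Nh^\top\Sigma^{-1}h/2}$, and $|\chi|^2$ is the density of $\mathcal N(0,\Sigma/N)$. From now on we regard the $p_j$ as independent random vectors with this law. The classical noise is independent across copies, so averaging over it gives
\begin{equation}\label{eq:mgf}
\E e^{\zeta\langle w,\wh b\rangle}=e^{\lambda^2w^\top\Sigma^{-1}w/8}\;\E_p\Bigl[\bigl(\E_{p'}\tr(\rho\,U_\lambda^\dagger U_\lambda)\bigr)^n\Bigr].
\end{equation}
Here $p'=(p'_1,\dots,p'_N)$ is the noise on one copy, and
\[
U_\lambda=e^{-\ii X_N+\lambda O/(2N)}\cdots e^{-\ii X_1+\lambda O/(2N)},\qquad X_j=C(p_j+p'_j).
\]

\emph{Step 2: sampling noise.} For $u\in[0,1]$, let $V(u)$ be the unitary evolution whose Hamiltonian is $NX_j$ on $[\frac{j-1}N,\frac jN]$. Put $\bar O=\int_0^1V(u)^\dagger OV(u)\,du$. The Dyson series of $V(1)^\dagger U_\lambda$ begins $I+\lambda\bar O/2$, and its term of order $l$ has norm at most $(x/2)^l/l!$, where $x=|\lambda|\norm O\le1$. Hence
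\[
\norm{U_\lambda^\dagger U_\lambda-I-\lambda\bar O}\le e^x-1-x\le2\lambda^2.
\]
With $g(p)=\E_{p'}\tr(\rho\bar O)$, the $n$th power in~\eqref{eq:mgf} is thus at most $e^{\zeta g(p)+2\zeta^2/n}$. It remains to prove
\begin{equation}\label{eq:goal}
\E_pe^{\zeta(g(p)-b)}\le2e^{4\beta\zeta^2}.
\end{equation}

\emph{Step 3: disturbance.} In this step, implicit constants may depend on $K$ and $D$. Define the UCP maps $\cA_j(Z)=\E_{p'_j}[e^{\ii X_j}Ze^{-\ii X_j}]$. The map $\cA_j$ depends only on $p_j$, and all of them have the same mean $\cA$. Since $p_j+p'_j$ has covariance $I/(8DN)$, Taylor expansion gives, for $\norm Z=O(1)$,
\begin{align*}
\cA(Z)&=Z+\tfrac1{4N}(\cE(Z)-Z)+O(N^{-3/2}),\\
(\cA_j-\cA)(Z)&=\ii[C(p_j),Z]+O(|p_j|^2+N^{-1}).
\end{align*}
In particular $\cA^l=\cP_{l/N}+O(N^{-1/2})$ for $0\le l\le N$.

Rounding $u$ up to a multiple of $1/N$ in the definition of $\bar O$ changes $g$ by $O(N^{-1/2})$ in $L^2$, and turns it into
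\[
g'=\frac1N\sum_{l=1}^N\tr\bigl(\rho\,\cA_1\cdots\cA_l(O)\bigr).
\]
By Lemma~\ref{lem:fixed}, $\E g'=\frac1N\sum_l\tr(\rho\cA^l(O))=b+O(N^{-1/2})$. Telescoping gives
\[
g'-\E g'=\sum_{j=1}^N\tr\bigl(\rho\,\cA^{j-1}(\cA_j-\cA)(Z_j)\bigr),\qquad Z_j=\frac1N\sum_{l=j}^N\cA_{j+1}\cdots\cA_l(O).
\]
Note that $\norm{Z_j}\le4/3$ and that $Z_j$ depends only on $p_{j+1},\dots,p_N$. Let
\[
\xi_j=\tr\bigl(\cP_{j/N}(\rho)\,\ii[C(p_j),Z_j]\bigr).
\]
The $j$th summand above differs from $\xi_j$ by $O(1/N)$ in $L^2$. This difference is a function of $p_j,\dots,p_N$ with mean zero given $p_{j+1},\dots,p_N$, so the $N$ differences are orthogonal. We conclude that
\[
g-b=\sum_j\xi_j+\eta,\qquad\E\eta^2=O(1/N).
\]

Given $p_{j+1},\dots,p_N$, we can write $\xi_j=\langle c_j,p_j\rangle$ for a fixed real vector $c_j$. By Cauchy--Schwarz and the hypothesis, every $y$ satisfies
\[
\langle c_j,y\rangle^2\le4\norm{Z_j}^2\tr\bigl(\cP_{j/N}(\rho)C(y)^2\bigr)\le8\beta\,y^\top\Sigma^{-1}y.
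\]
Taking $y=\Sigma c_j$ gives $c_j^\top\Sigma c_j\le8\beta$. So $\xi_j$ is conditionally a centered Gaussian of variance at most $8\beta/N$. Integrating out $p_1,p_2,\dots$ in turn gives $\E e^{\zeta\sum_j\xi_j}\le e^{4\beta\zeta^2}$. Finally, $|g-b|\le3$, so
\[
\E e^{\zeta(g-b)}\le e^{1/4}e^{4\beta\zeta^2}+e^{3n}\Pr\bigl[|\eta|>1/(4n)\bigr].
\]
For large $N$, Chebyshev's inequality makes the last term at most $1/2$. This proves~\eqref{eq:goal}.
\end{proof}

\begin{definition}
For a state $\omega$ and $\gamma\ge1$, we say that $\rho$ is \emph{$(\omega,\gamma)$-balanced} if $\Gamma(\tilde\rho)\preceq2\Gamma(\omega)+\gamma I$.
\end{definition}

For example, $\rho\preceq2I/d$ implies $\tilde\rho\preceq2I/d$, so such a state is $(I/d,1)$-balanced.

\begin{theorem}\label{thm:balanced}
Given $\omega$ and $\gamma$, there is a measurement on $n=O(\sqrt\gamma\,s+\sqrt{Ds})$ copies of any $(\omega,\gamma)$-balanced state $\rho$ whose output $\wh b$ satisfies, for every admissible $w$,
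\[
\Pr\bigl[|\langle w,\wh b\rangle-\tr(\rho B(w))|>\eps\bigr]\le\frac\delta{2m}.
\]
\end{theorem}
\begin{proof}
Put $M=2\Gamma(\omega)+\gamma I$ and $\beta=\sqrt\gamma/n$. Run Algorithm~\ref{alg:pointer} with $\Sigma^{-1}=8DI+2M/\beta$. By Claim~\ref{claim:smooth}, $\Gamma(\cP_u(\rho))\preceq2M\preceq\beta\Sigma^{-1}$, so Lemma~\ref{lem:mgf} applies. For admissible $w$ we have $w^\top Mw\le2(4/3)^2+\gamma\le5\gamma$, and therefore
\[
v\le\frac D{n^2}+\frac{8\sqrt\gamma}n.
\]
This is at most $1/(12s)$ for a suitable $n=O(\sqrt\gamma\,s+\sqrt{Ds})$. Take $\zeta=\pm\eps/(2v)$, which is allowed because $v\ge2/n$. Markov's inequality bounds the failure probability by $4e^{-\eps^2/(4v)}\le4(\delta/2m)^3\le\delta/(2m)$.
\end{proof}

\section{Reduction to the Balanced Case}\label{sec:reduction}

We now learn a state $\omega$ for which $\rho$ is balanced. We do so by repeatedly improving an upper bound on $\Gamma(\tilde\rho)$, in the spirit of recursive preconditioning~\cite{KLSU}.

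The first tool is a bound on the bias of the recovery measurement. The measurement, its symmetry, and the chain rule argument are from~\cite{JHL}; see also~\cite{COPW,GPSTW}. We need a version in terms of mutual information and second moments, so we include the proof.

\begin{lemma}\label{lem:bias}
Let $x$ have a distribution $\pi$ on a finite set, and let $\tau_x$ be states. There is a measurement of $\tau_x^{\otimes n}$, with outcome $x'$ in the same set, that has the following property. Let $J$ be any finite-valued variable generated from $x$ with independent randomness, and let $Z_J$ be Hermitian matrices. Then
\[
\bigl|\E\tr((\tau_x-\tau_{x'})Z_J)\bigr|\le\sqrt{\frac{I(J:x)}n}\Bigl(\sqrt{\E\tr(\tau_xZ_J^2)}+\sqrt{\E\tr(\tau_{x'}Z_J^2)}\Bigr).
\]
\end{lemma}
\begin{proof}
Choose $l\in\{0,\dots,n-1\}$ uniformly and let $\sigma=\sum_x\pi_x\tau_x^{\otimes l}$. Measure the first $l$ copies with the effects
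\[
E_{x'}=\int\phi(t)\,\sigma^{-\frac{1-\ii t}2}\,\pi_{x'}\tau_{x'}^{\otimes l}\,\sigma^{-\frac{1+\ii t}2}\,dt,
\]
completed arbitrarily on the kernel of $\sigma$. The law of $(x,x')$ is symmetric, because the trace is cyclic and $\phi$ is even.

Let $A_1,\dots,A_n$ be the copies and put $I_l=I(J:A_{l+1}|A_1\cdots A_l)$. The chain rule and data processing give $\sum_lI_l\le I(J:x)$. Apply Fact~\ref{fact:recovery} with $A=A_1\cdots A_l$ and $B=A_{l+1}$, and then discard $A$. The resulting map from $A$ to $J$ measures $\{E_{x'}\}$ and generates $J$ from $x'$. By the symmetry of $(x,x')$, the true and recovered states of $JB$, averaged over $l$, are
\[
\xi=\E\bigl[|J\rangle\langle J|\otimes\tau_x\bigr],\qquad\xi'=\E\bigl[|J\rangle\langle J|\otimes\tau_{x'}\bigr],
\]
with $J$ generated from $x$ in both. Monotonicity and concavity of the fidelity give $\mathrm{Fid}(\xi,\xi')\ge1-I(J:x)/(2n)$. By Uhlmann's theorem there are purifications with $|\psi-\psi'|^2\le I(J:x)/n$. For $Z=\sum_j|j\rangle\langle j|\otimes Z_j$, the lemma now follows from
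\[
|\langle\psi,Z\psi\rangle-\langle\psi',Z\psi'\rangle|\le|\psi-\psi'|\,\bigl(|Z\psi|+|Z\psi'|\bigr).\qedhere
\]
\end{proof}

For the next two statements, fix $r\ge1$ and a real symmetric matrix $M\succeq(2D/r)I$. Let $\cS$ be the set of stable states with $\Gamma(\tau)\preceq M$, assumed nonempty, and let $\cY=\{y:y^\top My\le1\}$. Both sets are compact. For $\tau\in\cS$ and $y\in\cY$,
\begin{equation}\label{eq:promise}
|y|^2\le\frac r{2D},\qquad\norm{C(y)}\le\sqrt r,\qquad\tr(\tau C(y)^2)\le1.
\end{equation}

\begin{claim}\label{claim:test}
Let $k\ge2$ be even and let $\nu>0$. For all large $N$ there are Hermitian matrices $Z_J$, indexed by a finite set, and distributions $(P_y)_{y\in\cY}$ on that set, such that for $J\sim P_y$:
\begin{enumerate}[label=(\roman*)]
\item $\mathrm{KL}(P_y\,\|\,\mathrm{uniform})\le10k^2r\nu^2$;
\item $\E Z_J\to\sin^k(\nu C(y))$ as $N\to\infty$;
\item $\sqrt{\E\tr(\tau Z_J^2)}\le2^{-k}+3\nu$ for every $\tau\in\cS$.
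\end{enumerate}
\end{claim}
\begin{proof}
Put $Y=C(y)$, $\kappa=1/(10k)$ and $\alpha^2=\kappa N/(2D\nu^2)$. Take $N$ large enough that $2D\alpha^2\ge r$, so that $|y|\le\alpha$. Let $z\in\{\pm1\}^{K+1}$ have independent coordinates with $\E z=y/\alpha$, and write $\alpha C(z)=Y+X$. Then
\[
\E X=0,\qquad\E X^2\preceq2D\alpha^2I,\qquad\E[X\tau X]\preceq2D\alpha^2\cE(\tau).
\]
Define $W=I+\frac{\ii\nu}N(Y+X)$, which is a function of $z$ alone. From $N$ independent samples form $U=W_N\cdots W_1$ and $S=(U-U^\dagger)/(2\ii)$. From $k$ independent copies of $S$ form
\[
Z_J=\tfrac12(S_k\cdots S_1+S_1\cdots S_k),
\]
where $J$ lists all $kN$ sign vectors.

Each sign vector has divergence at most $|y|^2/\alpha^2\le r\nu^2/(\kappa N)$ from uniform, which gives (i). Since $\E U=(I+\ii\nu Y/N)^N\to e^{\ii\nu Y}$ and $\E Z_J=(\E S)^k$, we get (ii).

For (iii), define the seminorm $\norm A_\tau=(\E\tr(A\tau A^\dagger))^{1/2}$ on random matrices. If $A$ and $A'$ are independent, then
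\begin{equation}\label{eq:rules}
\begin{aligned}
\E[A^\dagger A]\preceq c^2I&\ \Longrightarrow\ \norm{AA'}_\tau\le c\norm{A'}_\tau,\\
\E[A'\tau A'^\dagger]\preceq c^2\tau&\ \Longrightarrow\ \norm{AA'}_\tau\le c\norm A_\tau.
\end{aligned}
\end{equation}
Let $W^0,U^0,S^0$ be defined like $W,U,S$, with $Y$ deleted and the same matrices $X$. By~\eqref{eq:promise} and the stability of $\tau$,
\[
\E[W^\dagger W]\preceq(1+2\kappa/N)I,\qquad\E[W^0\tau W^{0\dagger}]\preceq(1+2\kappa/N)\tau.
\]
Iterating these bounds and using $\E U^0=I$ gives
\[
\E[U^\dagger U]\preceq e^{2\kappa}I,\qquad\E[(U^0-I)\tau(U^0-I)^\dagger]\preceq(e^{2\kappa}-1)\tau\preceq\tau/4.
\]
Moreover $U-U^0=\sum_jW_N\cdots W_{j+1}\frac{\ii\nu Y}NW^0_{j-1}\cdots W^0_1$. Since $\norm Y_\tau\le1$, the rules~\eqref{eq:rules} give $\norm{U-U^0}_\tau\le e^\kappa\nu$.

All three bounds also hold with $U^\dagger,U^{0\dagger}$ in place of $U,U^0$, since taking adjoints only changes the sign of $\nu$ and reverses the order of i.i.d.\ factors. By convexity,
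\[
\E S^2\preceq e^{2\kappa}I,\qquad\E[S^0\tau S^0]\preceq\tau/4,\qquad\norm{S-S^0}_\tau\le e^\kappa\nu.
\]
Let $a_l=\norm{S_l\cdots S_1}_\tau$, with $a_0=1$. Writing $S_1=S_1^0+(S_1-S_1^0)$ and applying~\eqref{eq:rules} gives $a_l\le a_{l-1}/2+e^{\kappa l}\nu$. Hence $a_k\le2^{-k}+3\nu$. The two products in $Z_J$ have the same law, so $\norm{Z_J}_\tau\le a_k$.
\end{proof}

\begin{lemma}\label{lem:round}
There is a measurement on $n=O(r\log^5(2r))$ copies, with outcome $\omega\in\cS$, such that $\Gamma(\tau)\preceq\E\Gamma(\omega)+M/4$ for every input state $\tau\in\cS$.
\end{lemma}
\begin{proof}
We must make the loss $\E\tr((\tau-\omega)C(y)^2)$ at most $1/4$ for all $(\tau,y)\in\cS\times\cY$. For fixed $n$, this loss is Lipschitz in $(\tau,y)$, uniformly over all measurements with outcomes in $\cS$. So it suffices to make it at most $1/8$ on a fine enough finite net $\cS_0\times\cY_0$, using outcomes in $\cS_0$. By Fact~\ref{fact:minimax}, it suffices to do so on average over an arbitrary known distribution of $x=(\tau,y)$ on this net.

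Apply the measurement of Lemma~\ref{lem:bias}, and let $\omega$ be the state component of $x'$. Put $Y=C(y)$ and $k=2\lceil20+\log_2r\rceil$. Use the test of Claim~\ref{claim:test}, for which $I(J:x)\le10k^2r\nu^2$. Part (iii) of that claim applies to both $\tau$ and $\omega$, because $J$ is independent of $x'$ given $x$. Letting $N\to\infty$, we get for every $\nu\ge2^{-k}$ that
\begin{equation}\label{eq:scale}
\bigl|\E\tr((\tau-\omega)\sin^k(\nu Y))\bigr|\le\sqrt{10k^2r\nu^2/n}\cdot8\nu\le26k\nu^2\sqrt{r/n}.
\end{equation}

By a change of variables in each eigenspace of $Y$,
\[
Y^2=\frac1{c_k}\int_0^\infty\sin^k(\nu Y)\frac{d\nu}{\nu^3},\qquad c_k=\int_0^\infty\sin^k(t)\frac{dt}{t^3}.
\]
Here $c_k\ge1/(10\sqrt k)$, because $\sin^kt\ge1/2$ and $t^3\le10$ when $|t-\pi/2|\le k^{-1/2}$.

Split the integral at $2^{-k}$ and at $k$. Since $2^{-k}\norm Y\le1/2$, the part below $2^{-k}$ lies between $0$ and $2^{2-k}Y^2$. The part above $k$ lies between $0$ and $I/(2k^2)$. Use~\eqref{eq:promise} on these two parts and~\eqref{eq:scale} on the middle one. As $\log(k2^k)\le k$, we obtain
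\[
\E\tr((\tau-\omega)Y^2)\le10\sqrt k\Bigl(2^{2-k}+\frac1{2k^2}\Bigr)+260\,k^{5/2}\sqrt{r/n}.
\]
The first term is at most $1/16$ because $k\ge40$. The second is at most $1/16$ for a suitable $n=O(rk^5)$, which does not depend on the net.
\end{proof}

\begin{lemma}\label{lem:balance}
Let $\gamma\ge1$ and $R=D\log^5(2D)\log(2K/\delta)$. From $O(R/\gamma)$ copies of any state $\rho$ one can find a state $\omega$ such that $\rho$ is $(\omega,\gamma)$-balanced with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
We always have $\Gamma(\tilde\rho)\preceq M_0:=2DI$, so no copies are needed if $\gamma\ge2D$. Otherwise let $L$ be the least integer with $2^{-L}\cdot2D\le\gamma$. Then $2^L<4D/\gamma$.

For $l=0,\dots,L-1$, run Lemma~\ref{lem:round} with $M=M_l$ and $r=2^l$ on fresh copies of $\tilde\rho$, repeating it
\[
T_l=\bigl\lceil128\log\bigl((K+1)2^{L-l+1}/\delta\bigr)\bigr\rceil
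\]
times. Let $\omega_l$ be the average of the outcomes, or an arbitrary state if $\cS$ is empty. Set
\[
M_{l+1}=M_l/2+\Gamma(\omega_l).
\]
This maintains $M_l\succeq(2D/2^l)I$, as Lemma~\ref{lem:round} requires.

Suppose $\Gamma(\tilde\rho)\preceq M_l$. Then $\tilde\rho\in\cS$ by Claim~\ref{claim:smooth}. Every outcome $\omega$ satisfies $0\preceq M_l^{-1/2}\Gamma(\omega)M_l^{-1/2}\preceq I$. By Fact~\ref{fact:hoeffding}, $\E\Gamma(\omega)\preceq\Gamma(\omega_l)+M_l/4$ except with probability $2^{l-L-1}\delta$. When this holds, Lemma~\ref{lem:round} gives $\Gamma(\tilde\rho)\preceq M_{l+1}$.

Thus, with probability at least $1-\delta/2$,
\[
\Gamma(\tilde\rho)\preceq M_L\preceq\gamma I+\sum_{l<L}2^{l+1-L}\Gamma(\omega_l).
\]
The weights sum to at most $2$, so the corresponding weighted average of the $\omega_l$ is the desired state. The number of copies is $\sum_{l<L}O(2^l\log^5(2D)\,T_l)=O(R/\gamma)$.
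\end{proof}

We can now prove the main theorem. The proof works for every frame, including those with $K$ much larger than $D$.

\begin{theorem}\label{thm:frame}
Let $B_1,\dots,B_K$ be a $D$-frame and let $R=D\log^5(2D)\log(2K/\delta)$. There is a measurement on $O(s+\sqrt{Ds}+R^{1/3}s^{2/3})$ copies of any state $\rho$ whose output $\wh b$ has the following property. For any fixed admissible $w_1,\dots,w_m$, with probability at least $1-\delta$ we have $|\langle w_i,\wh b\rangle-\tr(\rho B(w_i))|\le\eps$ for all $i$.
\end{theorem}
\begin{proof}
Let $\gamma=\max\{1,(R/s)^{2/3}\}$. Apply Lemma~\ref{lem:balance}, and then Theorem~\ref{thm:balanced} on fresh copies. By a union bound, the failure probability is at most $\delta$. The number of copies follows from $R/\gamma\le R^{1/3}s^{2/3}$ and $\sqrt\gamma\,s\le s+R^{1/3}s^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
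Use the basis of Claim~\ref{claim:design}, for which $K=D$. Every $O\in\cV$ of norm at most one equals $B(w)$ for an admissible $w$. Apply Theorem~\ref{thm:frame} and define $F(B(w))=\langle w,\wh b\rangle$. The bound $O(s+R)$ follows from the AM--GM inequality. The condition on $\eps$ in the theorem gives $R=O(s)$. So does the condition in the corollary, where $D\le m$.
\end{proof}

\section{Lower Bound}

We combine Assouad's method with a bound on the trace of the Fisher information, in the spirit of~\cite{GM}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cV$ be the span of pairwise anticommuting Hermitian unitaries $G_1,\dots,G_D$, so that $G(u)^2=|u|^2I$. For $|\theta|\le1$ let $\rho_\theta=(I+G(\theta)/2)/d$. Then $I/(2d)\preceq\rho_\theta\preceq2I/d$ and $\tr(\rho_\theta G(u))=\langle\theta,u\rangle/2$.

Fix a measurement on $n$ copies. Let $f_\theta$ be its outcome density on $\rho_\theta^{\otimes n}$, relative to its outcome law at $\theta=0$. We bound the total variation distance between $f_\theta$ and $f_{\theta'}$ in two ways, for unit vectors with $|\theta-\theta'|=\eta<2$.

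First, the quantum relative entropy of $\rho_\theta$ from $\rho_{\theta'}$ is at most $\tr((\rho_\theta-\rho_{\theta'})^2\rho_{\theta'}^{-1})\le\eta^2/2$. By data processing and Pinsker's inequality,
\begin{equation}\label{eq:tv1}
\mathrm{TV}(f_\theta,f_{\theta'})\le\eta\sqrt n/2.
\end{equation}

Second, suppose that $(\theta,\theta')$ is random, with an orthogonally invariant law. For a unit vector $u$ we have $\pm\partial_u\rho_\theta\preceq\rho_\theta$, and so $|\partial_uf_\theta|\le nf_\theta$ at every outcome. Hence $\int|\nabla\sqrt{f_\theta}|^2\le n^2/4$. The shortest arc from $\theta$ to $\theta'$ has length at most $2\eta$. At each point of the arc, its direction is uniform among the unit vectors of the $(D-1)$-dimensional tangent space. Integrating along the arc and using Cauchy--Schwarz,
\begin{equation}\label{eq:tv2}
\E\,\mathrm{TV}(f_\theta,f_{\theta'})\le\Bigl(\E\int\bigl(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\bigr)^2\Bigr)^{1/2}\le\frac{\eta n}{\sqrt{D-1}}.
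\end{equation}

Now let $k=\lfloor\log_2m\rfloor\le D/2$ and $a=40\eps$. Draw a uniformly random orthonormal family $u_1,\dots,u_k,v_1,\dots,v_k$ in $\R^D$. For $z\in\{\pm1\}^k$ define
\[
\theta_z=\frac1{\sqrt k}\sum_l\bigl(\sqrt{1-a^2}\,u_l+az_lv_l\bigr),\qquad O_z=G\Bigl(\frac1{\sqrt k}\sum_lz_lv_l\Bigr).
\]
These are at most $m$ observables of norm one. We have $\tr(\rho_{\theta_z}O_{z'})=a/2-a\,\mathrm{dist}(z,z')/k$, where $\mathrm{dist}$ is Hamming distance.

Choose $z$ uniformly, measure $\rho_{\theta_z}^{\otimes n}$, and let $\wh z$ maximize $F(O_{\wh z})$. If all estimates are $\eps$-accurate, then $\mathrm{dist}(z,\wh z)/k\le2\eps/a=1/20$. So $\E\,\mathrm{dist}(z,\wh z)/k\le1/20+1/3<2/5$. On the other hand, let $z'$ be $z$ with one uniformly random coordinate flipped. The two-point testing bound in each coordinate gives
\[
\frac{\E\,\mathrm{dist}(z,\wh z)}k\ge\frac12\bigl(1-\E\,\mathrm{TV}(f_{\theta_z},f_{\theta_{z'}})\bigr).
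\]
The expected total variation distance is therefore at least $1/5$. The pair $(\theta_z,\theta_{z'})$ has an orthogonally invariant law, with $\eta=80\eps/\sqrt k$. So~\eqref{eq:tv1} gives $n=\Omega(k/\eps^2)$, and~\eqref{eq:tv2} gives $n=\Omega(\sqrt{Dk}/\eps)$. Only~\eqref{eq:tv2} uses that the measurement is independent of the observables.
\end{proof}

\section{Reducing to a Small Span via Direct Sums}

The last reduction uses the standard idea of hiding one instance at a random position among many simulated ones.

\begin{theorem}\label{thm:direct-sum}
Suppose there are a constant $c$ and a function $h(D)=o(D)$ with the following property. For every $\eps$, any $m\ge2$ known observables whose span has dimension at most $D$ can be estimated to error $\eps$, with probability $9/10$, from $c\log(m)/\eps^2+h(D)$ copies. Then any $m\ge2$ known observables can be estimated to error $\eps$, with probability $2/3$, from $O(\log(m)/\eps^2)$ copies.
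\end{theorem}
\begin{proof}
Given $O_1,\dots,O_m$, choose $T$ so large that $h(mT)\le T$. Consider the $(2m)^T$ block diagonal observables $\bigoplus_{t=1}^T(\pm O_{j_t})$. Their span has dimension at most $mT$. By assumption they can be estimated to error $\eps$ from at most $Tn_0$ copies, where $n_0=c\log(2m)/\eps^2+1$.

Fix a finite net of states with mesh $\min\{\eps,1/(200n_0)\}$ in trace distance. Suppose first that $\rho$ is drawn from a known distribution on the net. Choose $t^*\in\{1,\dots,T\}$ uniformly, set $\rho_{t^*}=\rho$, and draw the other $\rho_t$ independently from the same distribution. Run the assumed algorithm on $\frac1T\bigoplus_t\rho_t$. Preparing its input uses at most $n_0$ copies of $\rho$ in expectation. We abort if it needs more than $20n_0$, which has probability at most $1/20$.

Choose net states $\wh\rho_t$ such that $\frac1T\bigoplus_t\wh\rho_t$ agrees with all the estimates to within $\eps$. If the algorithm succeeds, such states exist and satisfy
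\[
\frac1T\sum_t\max_j\bigl|\tr(O_j(\rho_t-\wh\rho_t))\bigr|\le2\eps.
\]
In the experiment without aborts, $t^*$ is independent of the tuples $(\rho_t)$ and $(\wh\rho_t)$. By Markov's inequality and a union bound, $\wh\rho_{t^*}$ is $40\eps$-accurate on every $O_j$ with probability at least $\frac9{10}-\frac1{20}-\frac1{20}=\frac45$.

By Fact~\ref{fact:minimax}, one measurement on at most $20n_0$ copies achieves this for every state in the net. On an arbitrary state it is then $42\eps$-accurate with probability at least $7/10$. Rescaling $\eps$ completes the proof.
\end{proof}

\end{document}
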